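\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1|#2\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of Convergence for Shallow ReLU Networks\\
on Weakly Interacting Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Dana, Pillaud-Vivien and Bach: on $n$
weakly correlated inputs, gradient flow drives the square loss of a
one-hidden-layer ReLU network of width $O(\log n)$ to zero with high
probability, at an exponential rate of order at least $1/n$. The original
argument follows the most active neuron of each example as its index changes
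over time. We replace it with one linear differential inequality for a sum of
squares. The proof is self-contained and keeps the constants of the theorem.
It also covers balanced initializations, which the theorem allows but its
original proof leaves out.
\end{abstract}

\section{Introduction}

Training a neural network is a non-convex problem, and most proofs that it
succeeds require either a lazy regime \citep{jacot,lazy} or an infinite width
\citep{meanfield}. \citet[Theorem~1]{dana} showed that weak correlation between
the inputs can take the place of both. A shallow ReLU network with
logarithmically many neurons then interpolates the data, with both layers
trained.

The obstacle to such a result is that an example can stop producing any
gradient before it is fitted. Either all neurons become inactive on it, or the
active ones shrink to zero. Dana et al.\ exclude the first possibility by an
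invariance argument for a running maximum over the neurons. They exclude the
second through a strict gap between the norms of the two layers.

We handle both at once through the \emph{active mass} $K_i$ of example $i$, the
normalized sum of the squared output weights of the neurons active on it. Our
contributions are as follows.

\begin{itemize}
\item We reprove the theorem with the same condition on the data, the same width
and the same rate. One application of Gr\"onwall's inequality gives
$\int_0^\infty K_i=\infty$. The decrease of the loss shows that the squared
residual $r_i^2$ has a limit and that $\int_0^\infty K_ir_i^2<\infty$. The limit
is therefore zero. No neuron is singled out, and there are no switching times
and no cases according to the size of the residual.
\item The argument needs no gap between the layers, and it works for every choice
of subgradient at the kink of the ReLU.
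\end{itemize}

\section{Problem Setup}
\label{sec:setup}

\paragraph{Notations.} We write $\ip{\cdot}{\cdot}$ for the scalar product,
$\|\cdot\|$ for the Euclidean and operator norms, $z_+=\max(z,0)$, and a dot for
the time derivative.

\paragraph{Loss function.} The data are $n$ pairs $(x_i,y_i)\in\R^d\times\R$, and
the parameters are $\theta=(a_j,w_j)_{1\le j\le p}\in(\R\times\R^d)^p$. The
predictions, the residuals and the loss are
\[
h_i=\frac1p\sum_{j=1}^p a_j\ip{w_j}{x_i}_+,\qquad r_i=y_i-h_i,\qquad
L=\frac{\|R\|^2}{2n},\quad\text{where }R=(r_1,\dots,r_n).
\]

\paragraph{Gradient flow.} The equation $\dot\theta=-p\nabla L$ reads
\begin{equation}
\label{eq:flow}
\dot w_j=a_jg_j,\qquad \dot a_j=\ip{w_j}{g_j},\qquad
g_j=\frac1n\sum_{k=1}^n 1_{j,k}\,r_kx_k .
\end{equation}
Here $1_{j,k}$ is $1$ if $\ip{w_j}{x_k}>0$ and $0$ if $\ip{w_j}{x_k}<0$. At the
kink Dana et al.\ take the value $0$, and we allow any value in $[0,1]$,
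measurably in time. A \emph{trajectory} is a locally absolutely continuous curve
on $[0,\infty)$ that satisfies \eqref{eq:flow} almost everywhere. Our results
hold for all trajectories, and relations involving time derivatives are meant
almost everywhere.

An absolutely continuous function has derivative zero almost everywhere on its
zero set. Hence $\frac{d}{dt}\ip{w_j}{x_i}_+=1_{j,i}\ip{\dot w_j}{x_i}$, whatever
the value at the kink, and
\begin{align}
\dot h_i&=\frac1p\sum_j 1_{j,i}\Big(\ip{w_j}{g_j}\ip{w_j}{x_i}+a_j^2\ip{g_j}{x_i}\Big),
\label{eq:hdot}\\
-\dot L&=G:=p\|\nabla L\|^2=\frac1p\sum_j\Big(\ip{w_j}{g_j}^2+a_j^2\|g_j\|^2\Big).
\label{eq:energy}
\end{align}
In particular $\|R\|$ is non-increasing and $\int_0^\infty G\le L(0)$.

\paragraph{Weight invariance.} We use the classical conservation law of
homogeneous networks \citep{du} in the following form.

\begin{lemma}
\label{lem:balance}
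If $\|w_j(0)\|\le|a_j(0)|$, then $\|w_j(t)\|\le|a_j(t)|$ for all $t\ge0$, and
the sign of $a_j$ is constant.
\end{lemma}

\paragraph{Initialization.} The pairs $(a_j(0),w_j(0))$ are independent copies of
a pair $(a,w)$ with sub-Gaussian marginals. For every unit vector $e$, the
variable $a\ip{w}{e}_+$ is centered and takes each sign with probability $1/4$.
This holds, for instance, when $w$ is non-zero and rotation invariant and the
sign of $a$ is a fair coin independent of $(|a|,w)$.\footnote{Dana et al.\ state
their symmetry conditions on the marginals, but use these two joint properties
in proving their Lemmas~5 and~6. A joint condition is necessary. Take $w$
Gaussian, $a=2\|w\|\operatorname{sign}\ip{w}{e}$, and the single example
$(e,-1)$. The neurons with $a_j<0$ are inactive and never move, so $h_1\ge0$ at
all times.}

\begin{assumption}[Dominant second layer]
\label{ass:init}
Almost surely, $\|w_j(0)\|\le|a_j(0)|$ for every $j$.
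\end{assumption}

Let $C_{a,w}>0$ be the smallest constant such that
$\E\exp\big(|a|\ip{w}{e}_+/C_{a,w}\big)\le2$ for all unit vectors $e$. It depends
only on the law of $(a,w)$, and it is finite because $|a|\ip{w}{e}_+\le a^2$.

\paragraph{Data.} Let $X=(x_1,\dots,x_n)\in\R^{d\times n}$ and let $D_X$ be the
diagonal part of $X^TX$. Let $C_x^-$ and $C_x^+$ be the minimum and maximum of
the $\|x_i\|$, and $C_y^-$ and $C_y^+$ those of the $|y_i|$. All four are
assumed positive.

\begin{assumption}[Weak interaction]
\label{ass:data}
$\displaystyle \eta:=\|X^TX-D_X\|<\frac{(C_x^-)^2}{2\sqrt n}\frac{C_y^-}{C_y^+}$.
\end{assumption}

Since $\eta=0$ for $n=1$ and $\frac1{2\sqrt n}<\frac25$ for $n\ge2$, the
smallest eigenvalue $\lambda$ of $X^TX$ then satisfies
\begin{equation}
\label{eq:lambda}
\lambda\ge(C_x^-)^2-\eta\ge\tfrac35(C_x^-)^2 .
\end{equation}

\subsection{Related works}

\paragraph{Convergence of neural networks.} The only earlier proof we know in the
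generality of Theorem~\ref{thm:main} is that of \citet{dana}. From it we keep
the curvature bound \eqref{eq:PL}, the two events at initialization in
Lemma~\ref{lem:init}, and the estimate of the interaction between examples by
$\eta\|R(0)\|$. All of these are proved again here. For orthonormal inputs and
small balanced initializations, \citet{boursier} describe the whole trajectory
of a wide network. \citet{town} do so at logarithmic width and recover
interpolation in that setting. \citet{lai} treat gradient descent on
high-dimensional inputs, with a frozen second layer and particular
initializations, by following the activation patterns. These three works obtain
finer information about the limit, but their settings do not cover
Theorem~\ref{thm:main}.

\paragraph{Polyak--\L ojasiewicz properties.} Deducing an exponential rate from a
lower bound on $\|\nabla L\|^2/L$ goes back to \citet{polyak}. We first show
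that the loss tends to zero, and only then read off the rate. Our proof that
each squared residual converges amounts to bounding the gradient of one example
by the full gradient. In stochastic optimization this property is called strong
growth \citep{schmidt}.

\section{Convergence in high dimension}

\subsection{Local PL-curvature}

Following Dana et al., define the local-PL curvature and its time average by
\[
\mu(t)=\frac{G(t)}{L(t)},\qquad
\langle\mu(t)\rangle=\frac1t\int_0^t\mu,\qquad\text{so that}\qquad
L(t)=L(0)e^{-t\langle\mu(t)\rangle}.
\]
If $L(0)=0$, the flow is stationary and we set $\mu=+\infty$. Otherwise $L$ stays
positive, because \eqref{eq:energy} gives $G=O(L)$ on bounded time intervals.
The asymptotic rate is
$\langle\mu_\infty\rangle=\liminf_{t\to\infty}\langle\mu(t)\rangle$. Dana et al.\
write it as a limit, and their proof bounds the lower limit.
Appendix~\ref{app:limit} shows that the limit does exist.

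The \textbf{active mass} of example $i$ is
\[
K_i=\frac1p\sum_j 1_{j,i}^2\,a_j^2 .
\]
By definition of $\lambda$, we have
$\|g_j\|^2\ge\frac{\lambda}{n^2}\sum_i1_{j,i}^2r_i^2$. Inserting this in
\eqref{eq:energy} gives, at every time,
\begin{equation}
\label{eq:PL}
G\ge\frac{\lambda}{n^2}\sum_iK_ir_i^2 .
\end{equation}

\subsection{Global convergence for weakly correlated inputs}

\begin{theorem}[\citealp{dana}]
\label{thm:main}
Let Assumptions~\ref{ass:init} and~\ref{ass:data} hold, let
$\varepsilon\in(0,1)$, and let
\[
p\ge4\log\Big(\frac{4n}{\varepsilon}\Big)
\bigg(1+\Big(C_{a,w}\frac{C_x^+}{C_y^+}\Big)^2\bigg),
\qquad C=\frac65\frac{(C_x^-)^2}{C_x^+}C_y^- .
\]
With probability at least $1-\varepsilon$ over the initialization, every
trajectory satisfies $L(t)\to0$, $\langle\mu_\infty\rangle\ge C/n$, and
\begin{equation}
\label{eq:main}
\mu(t)\ge\frac Cn\min_i\Big|1-\frac{r_i(t)}{y_i}\Big|
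\qquad\text{for all }t\ge0 .
\end{equation}
\end{theorem}

The main point is that $L\to0$. Inequality \eqref{eq:main} follows quickly from
\eqref{eq:PL}, but its right-hand side vanishes with any one prediction, so it
does not imply convergence by itself.

\subsection{Sketch of Proof}

The complete proof is in Appendix~\ref{app:proofs}. Fix an example with $y_i>0$.

\paragraph{(i).} The sum of squares $S=\frac1p\sum_{a_j>0}\ip{w_j}{x_i}_+^2$
satisfies $\dot S\ge-cK_iS$ and $S\le c'K_i$. If $K_i$ were integrable, the
first inequality would keep $S$ away from zero, and the second would do the same
for $K_i$. This is absurd, so $\int_0^\infty K_i=\infty$.

\paragraph{(ii).} By \eqref{eq:PL}, $K_ir_i^2$ is integrable. So is the derivative
of $r_i^2$, which is bounded by a multiple of $K_ir_i^2+G$. Thus $r_i^2$ has a
limit, and by (i) this limit is zero.

\paragraph{(iii).} Step (i) requires $S(0)>0$ and a bound on $\|R(0)\|$. Both hold
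with high probability.

\paragraph{Comparison with the original proof.} Dana et al.\ study the index
$j_i^*(t)=\arg\max_{a_jy_i>0}\ip{w_j(t)}{x_i}$. They differentiate the maximum on
the intervals where this index is constant, and prove that it stays positive by
separate arguments for $r_i/y_i\ge1$ and $r_i/y_i<1$. They then bound $K_i$
below using the gap $\Delta=\min_j(a_j(0)^2-\|w_j(0)\|^2)$, which they take to
be positive although Assumption~\ref{ass:init} allows $\Delta=0$.

Our $S$ is a continuously differentiable function of the weights, summed over a
fixed set of neurons, and it obeys the same linear inequality throughout
training. When $\Delta>0$, that inequality alone replaces their argument: it
gives $S(t)>0$, hence $K_i\ge\Delta/p$, and \eqref{eq:PL} yields convergence.
Step (ii) is needed only to include $\Delta=0$.

\section{Conclusion}

Convergence on weakly interacting data comes from comparing two integrals of the
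active mass: $\int K_i$ diverges, while $\int K_ir_i^2$ converges. This proves
the theorem of Dana et al.\ in full, including balanced initializations.

\paragraph{Future Directions.} Apart from the eigenvalue bound
\eqref{eq:lambda}, weak correlation is used only in inequality
\eqref{eq:drift} below. Weakening Assumption~\ref{ass:data} by this method would
require a better estimate of the off-diagonal sum in that line.

\appendix

\section*{Organization of the Appendix}

Appendix~\ref{app:proofs} proves Theorem~\ref{thm:main} and
Lemma~\ref{lem:balance}. Appendix~\ref{app:limit} is a complement that these
proofs do not use.

\section{Proofs}
\label{app:proofs}

\subsection{Theorem~\ref{thm:main}}

Call an initialization \emph{good} if $\|R(0)\|\le2\sqrt n\,C_y^+$ and, for every
$i$, some $j$ satisfies $y_ia_j(0)\ip{w_j(0)}{x_i}_+>0$.

\begin{lemma}
\label{lem:fit}
Under Assumptions~\ref{ass:init} and~\ref{ass:data}, every trajectory with a good
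initialization satisfies $r_i(t)\to0$ for all $i$.
\end{lemma}

\begin{proof}
Fix $i$. Changing the signs of all labels and all $a_j$ preserves
\eqref{eq:flow}, so we may assume $y_i>0$.

\textbf{(i)} By Lemma~\ref{lem:balance}, the set $J=\{j:a_j>0\}$ does not depend
on time. Put
\[
S=\frac1p\sum_{j\in J}\ip{w_j}{x_i}_+^2,\qquad
H=\frac1p\sum_{j\in J}a_j\ip{w_j}{x_i}_+,\qquad c=\frac{2\|x_i\|^2}{n}.
\]
Then $S(0)>0$ and $h_i\le H$. Moreover $H^2\le K_iS$ by Cauchy--Schwarz, and
$S\le\|x_i\|^2K_i$ because $\|w_j\|\le|a_j|$. By Assumption~\ref{ass:data}, we
have $\eta\|R\|\le\eta\|R(0)\|\le\|x_i\|^2y_i$. Hence, whenever
$\ip{w_j}{x_i}>0$,
\begin{equation}
\label{eq:drift}
n\ip{g_j}{x_i}=\|x_i\|^2r_i+\sum_{k\ne i}\ip{x_i}{x_k}1_{j,k}r_k
\ge\|x_i\|^2(y_i-h_i)-\eta\|R\|\ge-\|x_i\|^2H .
\end{equation}
Therefore
\[
\dot S=\frac2p\sum_{j\in J}a_j\ip{w_j}{x_i}_+\ip{g_j}{x_i}\ge-cH^2\ge-cK_iS,
\]
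and Gr\"onwall's inequality gives
\[
\|x_i\|^2K_i(t)\ge S(t)\ge S(0)\exp\Big(-c\int_0^tK_i\Big).
\]
If $K_i$ were integrable on $[0,\infty)$, it would thus be bounded below by a
positive constant, which is absurd. So $\int_0^\infty K_i=\infty$.

\textbf{(ii)} The function $G$ is integrable, hence so is $K_ir_i^2$ by
\eqref{eq:lambda} and \eqref{eq:PL}. Using \eqref{eq:hdot}, $\|w_j\|\le|a_j|$ and
$2uv\le u^2+v^2$, we get
\[
|r_i\dot r_i|\le\frac{2\|x_i\|}{p}\sum_ja_j^2\,1_{j,i}|r_i|\,\|g_j\|
\le\|x_i\|\big(K_ir_i^2+G\big).
\]
Thus $r_i^2$ has an integrable derivative, and converges. Its limit is zero,
since $K_ir_i^2$ is integrable and $K_i$ is not.
\end{proof}

\begin{lemma}
\label{lem:init}
For $p$ as in Theorem~\ref{thm:main}, the initialization is good with probability
at least $1-\varepsilon$.
\end{lemma}

\begin{proof}
Let $u=\big(1+(C_{a,w}C_x^+/C_y^+)^2\big)^{-1/2}\le1$, so that
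$e^{-pu^2/4}\le\frac{\varepsilon}{4n}$. Fix $i$. The variables
\[
\xi_j=\frac{a_j(0)\ip{w_j(0)}{x_i}_+}{C_{a,w}\|x_i\|}
\]
are independent and centered, with $\E e^{|\xi_j|}\le2$. The probability that none
of them has the sign of $y_i$ is $(3/4)^p\le e^{-p/4}\le\frac{\varepsilon}{4n}$.

For $|s|\le1$, the power series of the exponential gives
$\E e^{s\xi_j}\le1+s^2\,\E(e^{|\xi_j|}-1)\le e^{s^2}$. The usual Chernoff bound,
with $s=\pm u/2$, yields
\[
\mathbb P\Big(\Big|\frac1p\sum_j\xi_j\Big|>u\Big)\le2e^{-pu^2/4}
\le\frac{\varepsilon}{2n}.
\]
Outside this event, $|h_i(0)|\le C_{a,w}C_x^+u\le C_y^+$, so $|r_i(0)|\le2C_y^+$.
A union bound over $i$ concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:fit} and~\ref{lem:init}, with probability at least
$1-\varepsilon$ all residuals tend to zero, and so does $L$. Since
$\|w_j\|\le|a_j|$, we have $|h_i|\le\|x_i\|K_i$. Dividing \eqref{eq:PL} by $L$ and
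using \eqref{eq:lambda}, we obtain
\[
\mu\ge\frac{2\lambda}{n}\min_iK_i
\ge\frac{6(C_x^-)^2}{5n}\min_i\frac{|y_i-r_i|}{\|x_i\|}
\ge\frac Cn\min_i\Big|1-\frac{r_i}{y_i}\Big| .
\]
This is \eqref{eq:main}. Its right-hand side tends to $C/n$, so averaging in time
gives $\langle\mu_\infty\rangle\ge C/n$.
\end{proof}

\subsection{Lemma~\ref{lem:balance}}

\begin{proof}
By \eqref{eq:flow}, $a_j\dot a_j=\ip{w_j}{\dot w_j}$, so $a_j^2-\|w_j\|^2$ is
constant. It follows that $|\dot a_j|\le\|g_j\|\,|a_j|$, with $g_j$ locally
bounded. By Gr\"onwall's inequality, applied forward and backward in time, $a_j$
vanishes either everywhere or nowhere.
\end{proof}

\section{Additional result: the average curvature converges}
\label{app:limit}

The next lemma, which has no counterpart in \citet{dana}, shows that
$\langle\mu_\infty\rangle$ in Theorem~\ref{thm:main} is a true limit. It combines
\L ojasiewicz's classical length estimate with the Dirichlet quotient method, as
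used by \citet{foias}.

\begin{lemma}
If $L(0)>0$ and $\mu(t)\ge m>0$ for all large $t$, then $\langle\mu(t)\rangle$
converges.
\end{lemma}

\begin{proof}
All estimates are for large $t$. The loss decays exponentially, and
\[
\|\dot\theta\|=\sqrt{p\mu L}\le-2\sqrt{p/m}\,\frac{d}{dt}\sqrt L .
\]
So $\theta$ converges to some $\theta^*$, and $v=\theta-\theta^*$ satisfies
$\|v\|^2\le4pL/m$. In particular $\|v\|$ is integrable. The residuals are locally
Lipschitz in $\theta$ and vanish at $\theta^*$, so $L=O(\|v\|^2)$ and
$\|g_j\|=O(\|v\|)$. Since $L>0$, the quotient $N=pL/\|v\|^2$ is well defined and
lies between two positive constants.

For large $t$ we have $1_{j,i}\ip{w_j^*}{x_i}=\ip{w_j^*}{x_i}_+$. Indeed, either
$\ip{w_j^*}{x_i}=0$, or $\ip{w_j}{x_i}$ eventually has the sign of its limit.
Hence, by \eqref{eq:flow},
\begin{align*}
\ip{\dot\theta}{v}
&=\sum_j\ip{a_jw_j-a_j^*w_j^*}{g_j}+\sum_j(a_j-a_j^*)\ip{w_j-w_j^*}{g_j}\\
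&=\frac pn\sum_ir_i(h_i-y_i)+O(\|v\|^3)=-2pL+O(\|v\|^3).
\end{align*}
This identity and Cauchy--Schwarz give
\[
\frac{d}{dt}\log N=-\mu+4N+O(\|v\|),\qquad
\mu=\frac{\|\dot\theta\|^2}{pL}\ge\frac{\ip{\dot\theta}{v}^2}{pL\|v\|^2}
=4N+O(\|v\|).
\]
The derivative of the bounded function $\log N$ is thus bounded above by an
integrable function, so $N$ has a limit $N_\infty>0$. Averaging the first
relation in time gives $\langle\mu(t)\rangle\to4N_\infty$.
\end{proof}

\end{document}
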